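\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{indentfirst}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SQ}{\mathbb{S}}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\Si}{Si}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\title{Convex trigonometry and the volume of sub-Finsler balls\\ on the Heisenberg group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A planar convex compact set $\Omega$ with the origin in its interior defines a sub-Finsler distance on the three-dimensional Heisenberg group. We express the volume of the unit ball through the generalized angles of $\Omega$ and of its polar set, and we find the extreme values of this volume for a given area of $\Omega$. The minimum is attained exactly at ellipses centered at the origin; no symmetry or smoothness is assumed here. Among sets with $\Omega=-\Omega$ the maximum is attained exactly at parallelograms. Without symmetry the supremum is not attained, and triangles approach it. As a consequence we obtain a closed formula and sharp bounds for the growth constant of the discrete Heisenberg group with any finite symmetric generating set.
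\end{abstract}

\section{Introduction}

Fix a convex compact set $\Omega\subset\R^2$ with $0\in\Int\Omega$, and consider the control system
\begin{equation}
\label{eq:system}
	\dot x=u,\qquad \dot z=\frac12[x\times u],\qquad x\in\R^2,\quad z\in\R,\quad u\in\Omega,
\end{equation}
where $[\,\cdot\times\cdot\,]$ is the determinant of two vectors. The points that can be reached from the origin within unit time form the unit ball of a sub-Finsler quasi-metric on the Heisenberg group. Let $V(\Omega)$ be the Lebesgue volume of this ball. We write $\SQ$ and $\SQ^\circ$ for the areas of $\Omega$ and of the polar set $\Omega^\circ$.

Without the coordinate $z$ the unit ball would be $\Omega$ itself, and all control sets of equal area would reach equally much. Once $z$ is present, the shape of $\Omega$ and the position of the origin begin to matter. The ratio $V(\Omega)/\SQ^2$ is preserved by linear changes of the plane, so we may ask: \emph{which control sets of a given area have the smallest ball, and which have the largest?}

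We answer this question with the help of Lokutsievskiy's convex trigonometry~\cite{Lok}. It assigns generalized angles to the boundary points of $\Omega$ and $\Omega^\circ$ and links them by a correspondence $\theta\leftrightarrow\theta^\circ$. Let $Q_\psi\in\partial\Omega^\circ$ be the point with generalized angle $\psi$. In \cite[\S4]{Lok} the height $z$ of an extremal involves the expression $[Q_{\psi_0}\times Q_{\psi_1}]$, which replaces the sine of a difference. The volume turns out to be the corresponding sine integral (Theorem~\ref{thm:formula}):
\begin{equation}
\label{eq:formula}
	12\,V(\Omega)=\frac{\SQ}{\SQ^\circ}+
	\int_0^{2\SQ}\!\!\int_\alpha^{\alpha+2\SQ}
	\frac{[Q_{\alpha^\circ}\times Q_{\beta^\circ}]}{\beta^\circ-\alpha^\circ}\,d\beta\,d\alpha .
\end{equation}
Here the integrand equals $1$ when $\beta^\circ=\alpha^\circ$. For a polygon the integral is a finite sum. Put
\[
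	v_*=\frac{1+2\pi\Si(2\pi)}{12\pi^2}=0.08367\ldots,
	\qquad\mbox{where}\quad \Si(t)=\int_0^t\frac{\sin\omega}{\omega}\,d\omega .
\]
Our answer consists of three statements (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\begin{enumerate}
	\item Every $\Omega$ satisfies $V(\Omega)\ge v_*\SQ^2$. Equality holds exactly for ellipses centered at the origin.
	\item If $\Omega=-\Omega$, then $V(\Omega)\le\frac{31}{288}\SQ^2$. Equality holds exactly for parallelograms.
	\item Every $\Omega$ satisfies $V(\Omega)<\frac16\SQ^2$, and the constant $\frac16$ cannot be decreased.
\end{enumerate}

The upper bounds are deduced from~\eqref{eq:formula}. The lower bound is the main result, and its proof gives up optimal controls. An optimal control runs along $\partial\Omega$ so that $\theta^\circ$ grows uniformly. We let it run along $\partial\Omega$ according to the conformal map onto the exterior of $\Omega$. The resulting trajectories fill only a part of the ball, but the volume of this part is an explicit quartic form in the Laurent coefficients of the map. After a suitable linear change of the plane this volume is already at least $v_*\SQ^2$.

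The closed optimal curves of~\eqref{eq:system} were found by Busemann~\cite{Busemann}, and all geodesics by Berestovskii~\cite{Berestovskii}. By Pansu's theorem~\cite{Pansu}, the numbers $V(\Omega)$ for symmetric lattice polygons are the growth constants of the discrete Heisenberg group. Breuillard~\cite{Breuillard} described the ball for the standard generators, whose volume is $\frac{31}{72}$. Duchin and Mooney~\cite{DM} decomposed the ball for any symmetric polygon into pieces bounded by quadrics; in particular, its volume is rational for lattice polygons \cite{Breuillard,DM}. The volume in the sub-Riemannian case is also known (see~\cite{BBL}). The Jacobian of the exponential map was written in terms of convex trigonometry in \cite{BT,BMRT} in order to study the measure contraction property, and the same Jacobian is the starting point for~\eqref{eq:formula}. To our knowledge, neither a closed formula for general $\Omega$ nor the extremal problem has been treated before. The idea of proving that ellipses are extremal by a convenient non-optimal parametrization of the boundary goes back to Sas~\cite{Sas}, who used a different parametrization to estimate areas of inscribed polygons.

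Only the three-dimensional Heisenberg group is considered below. The numerical inequalities in Sections~\ref{sec:fourier} and~\ref{sec:ellipses} require nothing beyond arithmetic.

\section{Periodic controls}
\label{sec:periodic}

We identify $\R^2$ with $\mathbb{C}$, so that $[a\times b]=\operatorname{Im}\bar ab$. Since $0\in\Omega$, it is enough to use controls defined on the whole of $[0,1]$. Such a control leads to the point
\[
	x=\int_0^1u\,dt,\qquad z=\frac12\iint_{0<t<t'<1}[u(t)\times u(t')]\,dt\,dt'.
\]
The controls with a given $x\in\Omega$ form a convex weakly compact set. The function $z$ is weakly continuous on it and changes sign when $u(t)$ is replaced by $u(1-t)$. Hence the unit ball has the form $\{x\in\Omega,\ |z|\le A(x)\}$, and
\[
	V(\Omega)=2\int_\Omega A(x)\,dx .
\]
Clearly $V$ is monotone under inclusion, and $V(g\Omega)=(\det g)^2V(\Omega)$ for $g\in GL_2(\R)$. It follows that $V$ is continuous in the Hausdorff metric. We call $\Omega$ \emph{smooth} if its boundary is a $C^\infty$ curve of positive curvature.

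Let $u:\R\to\R^2$ be a $C^\infty$ function with period $L$. For $t_0<t_1$ put $\omega=t_1-t_0$. The subscripts $0$ and $1$ will indicate values at $t_0$ and $t_1$, and $\partial_0,\partial_1$ will be the derivatives in these variables. Choose a primitive $\Gamma$ of $u$ and set
\[
	\Delta=\Gamma_1-\Gamma_0,\qquad \varphi=[\Gamma\times u],\qquad G=[\Gamma_0\times\Gamma_1],\qquad
	F=\int_{t_0}^{t_1}\varphi\,dt-G .
\]
The control $t\mapsto u(t_0+\omega t)$, $t\in[0,1]$, leads to the point
\begin{equation}
\label{eq:xz}
	x(t_0,t_1)=\frac{\Delta}{\omega},\qquad z(t_0,t_1)=\frac{F}{2\omega^2}.
\end{equation}
Both functions are smooth on the closure of the annulus $\mathcal A=\{t_0\in\R/L\Z,\ 0<\omega<L\}$.

\begin{defn}
	The \emph{volume swept by} $u$ is
	\[
		W(u)=2\iint_{\mathcal A}z\,[\partial_0x\times\partial_1x]\,dt_0\,dt_1 .
	\]
\end{defn}

If a constant vector is added to $u$, then $\partial_0x$ and $\partial_1x$ do not change, and $z$ changes by a linear function of this vector. Thus \emph{$W(u+b)$ is an affine function of $b\in\R^2$}.

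\begin{prop}
\label{prop:trial}
	Let $\Omega$ be smooth, let $u:\R/L\Z\to\partial\Omega$ be a counter-clockwise diffeomorphism, and let $u_*$ be the mean value of $u$. Then $x$ is an orientation-preserving diffeomorphism of $\mathcal A$ onto $\Int\Omega\setminus\{u_*\}$. Moreover, $V(\Omega)\ge W(u)$, with equality if and only if $A(x)=z$ a.e.\ on $\mathcal A$.
\end{prop}

\begin{proof}
	The point $x$ is the barycenter of the arc from $u_0$ to $u_1$. So it belongs to $\Int\Omega$ and lies strictly on the same side of the chord $u_0u_1$ as this arc. The barycenter of the complementary arc lies on the other side, whence $x\ne u_*$. Also
	\[
		[\partial_0x\times\partial_1x]=\omega^{-2}[(x-u_0)\times(u_1-x)]>0 .
	\]
	The point $x$ approaches $\partial\Omega$ as $\omega\to0$ and approaches $u_*$ as $\omega\to L$. Therefore $x$ is a proper local diffeomorphism between two annuli, hence a covering. A loop with small constant $\omega$ is mapped to a loop that goes once around $u_*$, so the covering has one sheet. It remains to change variables in $\int_\Omega A\,dx$ and to use $A(x)\ge z$.
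\end{proof}

\begin{prop}
\label{prop:J}
	For every smooth periodic $u$ we have $W(u)=\frac12\iint_{\mathcal A}J\omega^{-4}\,dt_0\,dt_1$, where
	\begin{align}
		J&=[u_0\times\Delta][\Delta\times u_1]-F\,[u_0\times u_1]\label{eq:J1}\\
		&=2\varphi_0\varphi_1+\varphi_1\,\partial_0G-\varphi_0\,\partial_1G-\partial_0\partial_1G\int_{t_0}^{t_1}\varphi\,dt.\label{eq:J2}
	\end{align}
\end{prop}

\begin{proof}
	The form $z[x\times dx]$ vanishes along $\partial\mathcal A$, because $z=0$ for $\omega=0$ and $x$ is constant for $\omega=L$. By Stokes' theorem, the functions
	\[
		2z[\partial_0x\times\partial_1x]\quad\mbox{and}\quad
		\partial_1z\,[x\times\partial_0x]-\partial_0z\,[x\times\partial_1x]
	\]
	have equal integrals. Their sum is the determinant with columns $(x,2z)$, $\partial_0(x,z)$, $\partial_1(x,z)$. Differentiating the powers of $\omega$ in~\eqref{eq:xz} only adds multiples of the first column. So the determinant equals
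	\[
		\frac1{2\omega^4}\det\begin{pmatrix}\Delta&-u_0&u_1\\2F&\partial_0F&\partial_1F\end{pmatrix}.
	\]
	Substituting $\partial_0F=-[u_0\times\Delta]$ and $\partial_1F=[\Delta\times u_1]$ gives $J\omega^{-4}$ with $J$ as in~\eqref{eq:J1}. To obtain~\eqref{eq:J2}, write
	\[
		[u_0\times\Delta]=\varphi_0+\partial_0G,\qquad [\Delta\times u_1]=\varphi_1-\partial_1G,\qquad [u_0\times u_1]=\partial_0\partial_1G,
	\]
	and use the Pl\"ucker identity $G\,\partial_0\partial_1G-\partial_0G\,\partial_1G=\varphi_0\varphi_1$.
\end{proof}

\section{Computation of the volume}
\label{sec:volume}

We recall what is needed from \cite[\S2]{Lok}. The point $P_\theta=(\cos_\Omega\theta,\sin_\Omega\theta)$ runs counter-clockwise along $\partial\Omega$, the parameter $\theta$ being twice the area swept from the positive horizontal ray. The point $Q_\psi\in\partial\Omega^\circ$ is defined in the same way. The periods are $2\SQ$ and $2\SQ^\circ$. The correspondence $\theta\leftrightarrow\theta^\circ$ holds if and only if $\langle P_\theta,Q_{\theta^\circ}\rangle=1$. It yields a non-decreasing function $\theta^\circ(\theta)$, single-valued outside a countable set, which increases by $2\SQ^\circ$ over a period. We fix its branch by requiring the classical polar angles of $P_\theta$ and $Q_{\theta^\circ}$ to differ by less than $\pi/2$. Both $P$ and $Q$ are Lipschitz, and almost everywhere
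\begin{equation}
\label{eq:derivatives}
	\frac{d}{d\theta}P_\theta=iQ_{\theta^\circ},\qquad \frac{d}{d\theta^\circ}Q_{\theta^\circ}=iP_\theta .
\end{equation}

We also use the isoperimetric inequality \cite{Busemann,Berestovskii}: a closed trajectory of $\dot x\in\Omega$ of duration $T$ encloses oriented area at most $T^2/(4\SQ^\circ)$.

\begin{thm}
\label{thm:formula}
	Formula~\eqref{eq:formula} holds for every convex compact set $\Omega$ with $0\in\Int\Omega$.
\end{thm}

\begin{proof}
	Suppose first that $\Omega$ is smooth. Let $\theta(t)$ be the function inverse to $\theta^\circ(\theta)$, and take $u(t)=P_{\theta(t)}$ and $L=2\SQ^\circ$. By~\eqref{eq:derivatives} we may take $\Gamma(t)=-iQ_t$. Then $u_*=0$, $\varphi\equiv1$, and $G=[Q_{t_0}\times Q_{t_1}]$.

	We claim that $A(x)=z$ on $\mathcal A$ (for symmetric $\Omega$ this is \cite[Lemma~6]{DM}). Otherwise we could take a better trajectory, dilate it by $\omega$, and substitute it for the arc $\Gamma|_{[t_0,t_1]}$. This would give a closed trajectory of duration $2\SQ^\circ$ enclosing an area greater than $\SQ^\circ$, which is impossible. So $V(\Omega)=W(u)$. We note for later use that, as a consequence, \emph{$A$ is continuous on $\Int\Omega\setminus\{0\}$ when $\Omega$ is smooth}.

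	Consider the odd $L$-periodic function $g(\omega)=\int_0^L[Q_t\times Q_{t+\omega}]\,dt$. By Proposition~\ref{prop:J},
	\[
		V(\Omega)=\frac12\int_0^L\frac{j(\omega)}{\omega^4}\,d\omega,\qquad j=2L-2g'+\omega g''.
	\]
	Formulae~\eqref{eq:derivatives} give $Q''_t=-\theta'(t)Q_t$. Integrating by parts in $t$, we find
	\[
		g'(0)=L,\qquad g'''(0)=-2\SQ,\qquad
		g^{(4)}(\omega)=\int_0^L[Q_t\times Q_{t+\omega}]\,\theta'(t)\,\theta'(t+\omega)\,dt .
	\]
	Since $j'=-g''+\omega g'''$ and $j''=\omega g^{(4)}$, we have $j=O(\omega^4)$ at zero, $j(L)=0$, and $j'(L)=-2\SQ L$. Two integrations by parts in $\omega$ now give
	\[
		12\,V(\Omega)=\frac{2\SQ}{L}+\int_0^L\frac{g^{(4)}(\omega)}{\omega}\,d\omega .
	\]
	The substitution $\alpha=\theta(t)$, $\beta=\theta(t+\omega)$ turns this into~\eqref{eq:formula}.

	In the general case approximate $\Omega$ by smooth sets. Their functions $P$ and $Q$ converge locally uniformly and have a common Lipschitz constant. Any limit of corresponding angles satisfies $\langle P_\theta,Q_{\theta^\circ}\rangle=1$, so the functions $\theta^\circ(\theta)$ converge outside a countable set. Since $[Q_t\times Q'_t]=1$, we have
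	\[
		\frac{[Q_{t_0}\times Q_{t_1}]}{\omega}=\frac1\omega\int_{t_0}^{t_1}[Q_{t_0}\times Q'_t]\,dt=1+O(\omega)
	\]
	uniformly along the approximation. Hence the integrands in~\eqref{eq:formula} are uniformly bounded and converge a.e., also on the set where $\beta^\circ=\alpha^\circ$ in the limit. So we can pass to the limit on both sides.
\end{proof}

Let $\Omega$ be a polygon with vertices $P_1,\ldots,P_n$ listed counter-clockwise and indexed periodically. Following \cite[\S3]{Lok}, put
\[
	\theta_k=[P_k\times P_{k+1}],\qquad Q_k=\frac{-i}{\theta_k}(P_{k+1}-P_k),\qquad
	\Theta^\circ_{k+1}-\Theta^\circ_k=[Q_k\times Q_{k+1}].
\]
Thus $Q_k$ are the vertices of $\Omega^\circ$, and $\Theta_k^\circ$ are their generalized angles. The function $\theta^\circ(\theta)$ equals $\Theta^\circ_k$ on an interval of length $\theta_k$, and we obtain the following.

\begin{corollary}
\label{cor:polygon}
	If $\Omega$ is a convex polygon with $0\in\Int\Omega$, then
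	\begin{equation}
	\label{eq:polygon}
		12\,V(\Omega)=\frac{\SQ}{\SQ^\circ}+\frac12\sum_{k=1}^n\theta_k^2+
		\sum_{k=1}^n\sum_{l=k+1}^{k+n-1}\theta_k\theta_l\,\frac{[Q_k\times Q_l]}{\Theta^\circ_l-\Theta^\circ_k}.
	\end{equation}
\end{corollary}

\begin{example}
\label{ex:known}
	For the unit disc,~\eqref{eq:formula} gives $12V=1+2\pi\Si(2\pi)$, that is, $V=v_*\SQ^2$. For the square with vertices $\pm1,\pm i$ we have $\SQ=2$, $\SQ^\circ=4$, and $12V=\frac12+2+4(1-\frac13)$. So $V=\frac{31}{72}=\frac{31}{288}\SQ^2$. These agree with the known values \cite{BBL,Breuillard}.
\end{example}

\begin{example}
	For the hexagon with vertices $\pm1,\pm i,\pm(1+i)$ we have $\SQ=\SQ^\circ=3$ and $12V=1+3+6(1+\frac12-\frac14-\frac15)$, so $V=\frac{103}{120}$. For the triangle with vertices $1,i,-1-i$ we have $\SQ=\frac32$, $\SQ^\circ=\frac92$, and $12V=\frac13+\frac32+3(1-\frac12)$, so $V=\frac5{18}$.
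\end{example}

\section{Triangles and parallelograms}

In this section we use Mahler's inequality: if $\Omega=-\Omega$, then $\SQ\,\SQ^\circ\ge8$, with equality exactly for parallelograms \cite{Mahler,Reisner}.

\begin{thm}
\label{thm:upper}
	Let $\Omega$ be a convex compact set with $0\in\Int\Omega$. Then $V(\Omega)<\frac16\SQ^2$, and the constant $\frac16$ is the best possible. If $\Omega=-\Omega$, then
	\[
		V(\Omega)\le\frac{\SQ^2}{12}+\frac7{36}\,\frac{\SQ}{\SQ^\circ}\le\frac{31}{288}\SQ^2,
	\]
	and in this class $V(\Omega)=\frac{31}{288}\SQ^2$ if and only if $\Omega$ is a parallelogram.
\end{thm}

\begin{proof}
	Write $G=[Q_{\alpha^\circ}\times Q_{\beta^\circ}]$ and $\omega=\beta^\circ-\alpha^\circ$. Pairs $(\alpha,\beta)$ are taken up to a simultaneous shift by $2\SQ$. Call a pair \emph{short} if the sector of $\Omega^\circ$ from $\alpha^\circ$ to $\beta^\circ$ has classical angle less than $\pi$, and \emph{long} if this angle is greater than $\pi$. On the remaining pairs the integrand in~\eqref{eq:formula} vanishes. The map $(\alpha,\beta)\mapsto(\beta,\alpha+2\SQ)$ exchanges short and long pairs and reverses the sign of $G$. So the short pairs have measure at most $2\SQ^2$.

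	By~\eqref{eq:derivatives}, $G=-\frac{\partial}{\partial\beta}\langle Q_{\alpha^\circ},P_\beta\rangle$. Therefore
	\begin{equation}
	\label{eq:mass}
		-\iint_{\rm long}G=\iint_{\rm short}G=\int_0^{2\SQ}\Big(1-\min_{P\in\Omega}\langle Q_{\alpha^\circ},P\rangle\Big)d\alpha>2\SQ .
	\end{equation}
	For a short pair the triangle $OQ_{\alpha^\circ}Q_{\beta^\circ}$ lies in the sector, so the integrand in~\eqref{eq:formula} is at most $1$. For a long pair $G\le0$ and $\omega\le2\SQ^\circ$, so the integrand is at most $G/(2\SQ^\circ)$. Thus
	\[
		12\,V(\Omega)<\frac{\SQ}{\SQ^\circ}+2\SQ^2-\frac{\SQ}{\SQ^\circ}=2\SQ^2 .
	\]

	Now let $\Omega$ be a triangle slightly larger than the triangle with vertices $0,1,i$. Using the control $1$ for time $a$ and then the control $i$ for time $b$, we see that $A(a+ib)\ge ab/2$ for $a,b\ge0$, $a+b\le1$. Hence $V(\Omega)\ge\frac1{24}$, while $\SQ$ is arbitrarily close to $\frac12$. So $\frac16$ cannot be decreased.

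	Suppose that $\Omega=-\Omega$. For $\alpha<\beta<\alpha+\SQ$ put $\xi=\omega/\SQ^\circ$ and $\eta=G/\SQ^\circ$. The shift $\beta\mapsto\beta+\SQ$ changes $(\xi,\eta)$ to $(1+\xi,-\eta)$. The map $(\alpha,\beta)\mapsto(\beta,\alpha+\SQ)$ changes $(\xi,\eta)$ to $(1-\xi,\eta)$. In particular, $0\le\eta\le\min(\xi,1-\xi)$. The integral in~\eqref{eq:formula} is therefore half the integral, over the set $\alpha<\beta<\alpha+\SQ$, of
	\[
		\Phi=\frac\eta\xi+\frac\eta{1-\xi}-\frac\eta{1+\xi}-\frac\eta{2-\xi}
		=\frac{\eta}{\xi(1-\xi)}-\frac{3\eta}{2+\xi(1-\xi)},
	\]
	where $\Phi=1$ for $\xi\in\{0,1\}$. Since $\eta(1-\eta)\le\xi(1-\xi)\le\frac14$ and $\eta\le\frac12$,
	\[
		\Phi\le\frac1{1-\eta}-\frac43\eta\le1+\frac23\eta .
	\]
	The minimum in~\eqref{eq:mass} now equals $-1$, so $\iint\eta=4\SQ/\SQ^\circ$. This gives $12V(\Omega)\le\SQ^2+\frac73\,\SQ/\SQ^\circ$. Mahler's inequality and Example~\ref{ex:known} complete the proof.
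\end{proof}

\section{Fourier expansion of the swept volume}
\label{sec:fourier}

From now on $L=2\pi$. For an even function $C$ on $\R$ put
\[
	U(k,l)=\frac{C(l-k)-C(l)}{k}+\frac{C(l-k)-C(k)}{l}+\frac{C(l)-C(k)}{l-k}.
\]
For $a+b=c+d$ define $w_C=w_C(a,b;c,d)$ by
\begin{equation}
\label{eq:w}
	4w_C=\Big(\frac1a+\frac1c\Big)U(b,d)+\Big(\frac1b+\frac1d\Big)U(a,c)
	+\Big(\frac1a+\frac1d\Big)U(b,c)+\Big(\frac1b+\frac1c\Big)U(a,d).
\end{equation}
This expression is symmetric in $a,b$, symmetric in $c,d$, and unchanged when the two pairs are exchanged. We need it for two functions, namely $|k|^3$ and
\[
	D(k)=|k|^3+\delta(k),\qquad \delta(k)=\frac{12}\pi\int_{2\pi}^\infty\frac{1-\cos k\omega}{\omega^4}\,d\omega .
\]
We write $\hat w$ for $w_C$ with $C=|k|^3$, and $w$ for $w_D$.

\begin{prop}
\label{prop:fourier}
	The function $w$ extends continuously to all real $a+b=c+d$. For every smooth function $u(t)=\sum_{n\in\Z}p_ne^{-int}$ we have
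	\begin{equation}
	\label{eq:quartic}
		W(u)=\frac{\pi^2}{24}\sum_{a+b=c+d}w(a,b;c,d)\,p_ap_b\bar p_c\bar p_d .
	\end{equation}
\end{prop}

\begin{proof}
	The expression~\eqref{eq:J1} is quadratic in $u$ and quadratic in $\bar u$. Allow the frequencies to be real, and put $t=(t_0+t_1)/2$. After symmetrization in $a,b$ and in $c,d$, the coefficient of $p_ap_b\bar p_c\bar p_d$ in $J$ has the form $J_{abcd}(\omega)e^{-i(a+b-c-d)t}$. The four factors in~\eqref{eq:J1} vanish at $\omega=0$ to orders at least $2,2,3,1$. So $J_{abcd}(\omega)/\omega^4$ is continuous in all variables and grows at most polynomially with the frequencies. By Proposition~\ref{prop:J}, formula~\eqref{eq:quartic} holds with the continuous coefficients $\frac{24}\pi\int_0^{2\pi}J_{abcd}\,\omega^{-4}d\omega$. It remains to compute them when no denominator in~\eqref{eq:w} vanishes.

	Taking $\Gamma=\sum\frac inp_ne^{-int}$, we get
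	\[
		\varphi(t)=-\sum_{a,c}\frac{a+c}{2ac}\,p_a\bar p_c\,e^{i(c-a)t},\qquad
		G=-\sum_{b,d}\frac{p_b\bar p_d}{bd}\,e^{i(d-b)t}\sin\frac{(b+d)\omega}2 .
	\]
	Substitute this into~\eqref{eq:J2} and put $m=d-b=a-c$. Before symmetrization the coefficient of $p_ap_b\bar p_c\bar p_d$ is
	\[
		\frac{a+c}{2abcd}\Big((b+d)\cos m\omega-b\cos b\omega-d\cos d\omega+\frac{bd}m(\cos d\omega-\cos b\omega)\Big).
	\]
	This is $\frac12(\frac1a+\frac1c)U(b,d)$ for $C(k)=\cos k\omega$. Hence $J_{abcd}=\frac12w_C$ for this $C$. Finally, $U$ is linear in $C$ and vanishes for $C=1$ and $C=k^2$, while
	\[
		\frac{12}\pi\int_0^{2\pi}\frac{\cos k\omega-1+k^2\omega^2/2}{\omega^4}\,d\omega=D(k)-\frac{3k^2}{\pi^2},
	\]
	because the same integral over $(0,\infty)$, with the factor $\frac{12}{\pi}$, equals $|k|^3$.
\end{proof}

The next proposition collects the coefficients that occur for a conformal parametrization.

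\begin{prop}
\label{prop:coefficients}
	Let all arguments below be integers with $a+b=c+d$.
	\begin{enumerate}
		\item If $abcd\ne0$, then $|w-\hat w|\le0.0026\,\big(\frac1{|a|}+\frac1{|b|}+\frac1{|c|}+\frac1{|d|}\big)$. Also $w(-1,-1;-1,-1)=2D(1)$, and $D(1)=12v_*>1.0035$.

		\item If $n,c,d\ge2$, then
		\begin{gather}
			\hat w(-1,n;-1,n)=-\frac{2n}{n+1},\notag\\
			\hat w(-1,b;c,d)=\frac1b\Big((c-1)(d-1)+1-\frac1{c+1}-\frac1{d+1}\Big).\label{eq:cubic}
		\end{gather}
		If $2\le a\le c\le d\le b$, then
		\begin{equation}
		\label{eq:positive}
			\hat w(a,b;c,d)=a+\frac{cd+3a^2}b-\frac{a^3(a+2b)}{bcd}\in[4,\,a+b].
		\end{equation}

		\item If $n,c,d\ge2$, then
		\[
			0<w(0,b;c,d)<\frac{cd}b,\qquad -\frac{n^2}{(n+1)^2}<w(0,n;-1,n+1)<0 .
		\]
	\end{enumerate}
\end{prop}

\begin{proof}
	For an integer $k\ne0$ and $\nu>1$, two integrations by parts give
	\[
		\int_{2\pi}^\infty\frac{\cos k\omega}{\omega^\nu}\,d\omega=
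		\frac{\nu(\nu+1)}{k^2}\int_{2\pi}^\infty\frac{1-\cos k\omega}{\omega^{\nu+2}}\,d\omega>0 .
	\]
	Applying this with $\nu=4$ and $\nu=6$, we get $0<\frac1{2\pi^4}-\delta(k)<\frac3{2\pi^6k^2}$. So for non-zero integers $k,l$,
	\begin{equation}
	\label{eq:delta}
		0.0035<\delta(k)<0.0052,\qquad|\delta(k)-\delta(l)|<\frac{0.0016}{\min(k^2,l^2)} .
	\end{equation}
	The substitution $\omega\mapsto\omega/|k|$ in the definition of $\delta$ shows that $kD'(k)=3D(k)$ at non-zero integers. Hence $U(k,k)=C(k)/k$ at these points, both for $C=D$ and for $C=|k|^3$.

	1. By~\eqref{eq:delta}, at non-zero integers the values of $U$ for these two functions differ by at most $0.0052$. This gives the estimate. The value $2D(1)$ follows from $U(-1,-1)=-D(1)$. For $u=e^{it}$ the number $W(u)=\frac{\pi^2}{12}D(1)$ equals $V$ of the unit disc, so $D(1)=12v_*$.

	2. For $C=|k|^3$ we have $U(-1,-1)=-1$ and
	\[
		U(-1,n)=3-n-n^2-\frac2{n+1},\qquad U(k,l)=-l^2+kl+3k^2-\frac{2k^3}l\quad(0<k\le l).
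	\]
	Substitution into~\eqref{eq:w} gives the three formulae. For fixed $a,b$ and $s=a+b$, the expression~\eqref{eq:positive} increases with $cd\in[ab,s^2/4]$. At $cd=ab$ it equals $2a+a^2/b-a^3/b^2\ge4$. At $cd=s^2/4$ it equals $s-\frac{s^2}b(\frac34-2q-4q^2)\le s$, where $q=ab/s^2\le\frac14$.

	3. Write $D_k=D(k)$. Fix integers $c,d$ with $cd(c+d)\ne0$, and let $a\to0$ and $b=c+d-a$ in~\eqref{eq:w}. Then $U(a,c)\to-D_c/c$ and $U(a,d)\to-D_d/d$. With $b=c+d$ on the right-hand sides, we also have
	\begin{gather*}
		U(b,d),\ -U(b,c)\ \to\ \frac{D_c-D_d}b+\frac{D_c-D_b}d+\frac{D_b-D_d}c,\\
		\frac{U(b,c)+U(b,d)}a\ \to\ \frac{D_b-D_d}{c^2}+\frac{D_b-D_c}{d^2}
		-\frac{3D_c}c\Big(\frac1b+\frac1d\Big)-\frac{3D_d}d\Big(\frac1b+\frac1c\Big).
	\end{gather*}
	Collecting terms, we obtain
	\[
		2bc^2d^2\,w(0,b;c,d)=c^3(D_b-D_c)+d^3(D_b-D_d)-3bcd\,(D_c+D_d).
	\]
	The summand $|k|^3$ of $D$ contributes $cd/b$ to $w$ when $c,d\ge2$, and $-n^2/(n+1)^2$ when $(b,c,d)=(n,-1,n+1)$. In both cases~\eqref{eq:delta} shows that $\delta$ contributes at most $0.01|bcd|$ in absolute value to the first two terms on the right. Its total contribution to $w$ is therefore $-\vartheta/(2cd)$ with $0.01<\vartheta<0.05$. Both claims follow.
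\end{proof}

\section{Ellipses}
\label{sec:ellipses}

We first estimate the volume swept by a parametrization of a special form. Then we show that every $\Omega$ can be reduced to this case.

\begin{prop}
\label{prop:key}
	Let $\Omega$ be smooth, and suppose that
	\[
		u(t)=e^{it}+p_0+\sum_{n\ge2}p_ne^{-int}
	\]
	is a counter-clockwise $C^\infty$ diffeomorphism of $\R/2\pi\Z$ onto $\partial\Omega$. Then
	\[
		\mathcal E:=\frac{24}{\pi^2}\big(W(u)-v_*\SQ^2\big)\ge0.001\sum_{n\ge2}|p_n|^2 .
	\]
\end{prop}

\begin{proof}
	In this proof all summation indices are at least $2$, and sums over $c+d=s$ are taken over ordered pairs. Put
	\[
		y_n=|p_n|,\qquad Y=\sum y_n^2,\qquad\sigma=\sum ny_n^2 .
	\]
	Then $\SQ=\pi(1-\sigma)$. Integrating the convexity condition $[u'\times u'']\ge0$ over a period gives
	\begin{equation}
	\label{eq:convexity}
		\sum n^3y_n^2\le1 .
	\end{equation}
	From this and the Cauchy--Schwarz inequality we get
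	\begin{equation}
	\label{eq:small}
		2Y\le\sigma\le\frac14,\qquad\sum y_n<0.45,\qquad\sum_{n\ge4}y_n<0.201 .
	\end{equation}

	\emph{Step 1: the position of the origin.} The function $b\mapsto W(u-b)$ is affine, and $0\in\Omega$. So $W(u)\ge W(u-u(t_*))$ for some $t_*$. Replace $u$ by $e^{-it_*}(u(t+t_*)-u(t_*))$. This preserves the form of the series and the numbers $y_n$, $n\ge2$, and does not increase $W$. Below we use only~\eqref{eq:quartic} and~\eqref{eq:convexity}, so we may assume that $u(0)=0$. Thus
	\[
		p_0=-1-\sum p_n,\qquad|p_0|<1.45 .
	\]

	\emph{Step 2: the expansion.} Apply~\eqref{eq:quartic} with $p_{-1}=1$ and $p_1=0$. Monomials with two or more zero indices do not occur, since $W$ is affine in $p_0$. The constant term and the area together contribute to $\mathcal E$ the amount
	\[
		2D(1)\big(1-(1-\sigma)^2\big)\ge4\sigma-2\sigma^2+0.0245\,Y .
	\]
	In the other monomials without zero indices we replace $w$ by $\hat w$. By Proposition~\ref{prop:coefficients}, \eqref{eq:small} and Young's convolution inequality, the error is at most
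	\[
		0.0026\,\big(4\cdot3+4\cdot2.2\cdot0.45+2\cdot0.45^2\big)\,Y<0.043\,Y .
	\]
	The three summands correspond to monomials in which the index $-1$ occurs twice, once, and not at all. We arrive at
	\begin{equation}
	\label{eq:expansion}
		\mathcal E\ge\sum\frac{4n(n-1)}{n+1}\,y_n^2-0.019\,Y+T-2\sigma^2+\sum_{s\ge4}(H_s+K_s).
	\end{equation}
	Here, with $\tau_n=-8w(0,n;-1,n+1)$,
	\begin{align*}
		T&=\re\Big[\Big(1+\sum p_n\Big)\sum\tau_np_n\bar p_{n+1}\Big],\\
		H_s&=\sum_{a+b=c+d=s}\hat w(a,b;c,d)\,p_ap_b\bar p_c\bar p_d,\\
		K_s&=4\re\sum_{c+d=s}\big(w(0,s;c,d)\,p_0p_s+\hat w(-1,s+1;c,d)\,p_{s+1}\big)\bar p_c\bar p_d .
	\end{align*}

	\emph{Step 3: the term $T$.} Put $R=\sum\frac{8n^2}{(n+1)^2}y_ny_{n+1}$. Since $0<\tau_n<\frac{8n^2}{(n+1)^2}$,
	\[
		T\ge\re\sum\tau_np_n\bar p_{n+1}-\big(|p_2+p_3|+0.201\big)R .
	\]
	We have $|p_2+p_3|R\le0.8|p_2+p_3|^2+\frac5{16}R^2$, and $R^2\le\sum\frac{64n^4}{(n+1)^7}y_n^2$ by~\eqref{eq:convexity}. Expand $|p_2+p_3|^2$ and combine its mixed term with $\tau_2\re p_2\bar p_3$. As $|\tau_2-1.6|\le\frac{32}9-1.6$, we obtain
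	\begin{equation}
	\label{eq:T}
		T\ge-1.201\,R+1.6\,y_2y_3-0.8\,(y_2^2+y_3^2)-\sum\frac{20n^4}{(n+1)^7}\,y_n^2 .
	\end{equation}

	\emph{Step 4: the terms $H_s$ and $K_s$.} We claim that $H_s\ge h_s\sum_{c+d=s}y_c^2y_d^2$, where
	\[
		h_4=4,\qquad h_5=\frac{80}9,\qquad h_s=-\frac{(s-3)(s-4)}2\quad(s\ge6).
	\]
	For $s=4,5$ this is an equality by~\eqref{eq:positive}. For $s\ge6$ subtract from $H_s$ the non-negative quantity $\frac{s+4}2|\sum_{c+d=s}p_cp_d|^2$. By~\eqref{eq:positive} the remaining coefficients are at most $\frac{s-4}2$ in absolute value. There are $s-3$ pairs $(c,d)$, and the claim follows.

	Next, \eqref{eq:cubic} gives $0<\hat w(-1,s+1;c,d)\le\gamma_s\,cd/s$, with $\gamma_s$ as in the table below. So
	\[
		K_s\ge-4\,(1.45\,y_s+\gamma_sy_{s+1})\sum_{c+d=s}\frac{cd}s\,y_cy_d .
	\]
	Multiplying~\eqref{eq:convexity} by $Y$, we also get
	\[
		-2\sigma^2\ge-Y+\sum_{c,d}\Big(\frac{c^3+d^3}2-2cd\Big)y_c^2y_d^2 .
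	\]
	Put $M_{cd}=\frac12(c^3+d^3)-2cd+h_{c+d}$. Then
	\[
		M_{22}=4,\quad M_{23}=\tfrac{259}{18},\quad M_{24}=17,\quad M_{33}=6,\quad M_{25}=\tfrac{81}2,\quad M_{34}=\tfrac{31}2 .
	\]
	For $s=c+d\ge8$ we have
	\[
		M_{cd}\ge\frac{s^3}8-\frac{s^2}2+h_s=\frac{(s-4)(s^2-4s+12)}8\ge\frac18\cdot\frac s2\cdot\frac{2s^2}3=\frac{s^3}{24},
	\]
	while $\sum_{c+d=s}(cd/s)^2\le s^3/30$. Hence $4\sum_{c+d=s}(cd/s)^2/M_{cd}\le\kappa_s$, where
	\[
		\begin{array}{c|ccccc}
			s&4&5&6&7&\ge8\\\hline
			\gamma_s&4/15&0.34&0.5&0.5&1\\
			\kappa_s&1&0.81&2.4&2&3.2
		\end{array}
	\]
	Completing the square in each product $y_cy_d$, we conclude that
	\begin{equation}
	\label{eq:HK}
		-2\sigma^2+\sum_{s\ge4}(H_s+K_s)\ge-Y-\sum_{s\ge4}\kappa_s\,(1.45\,y_s+\gamma_sy_{s+1})^2 .
	\end{equation}

	\emph{Step 5: a tridiagonal form.} Set $\kappa_s=\gamma_s=0$ for $s\le3$. Inequalities \eqref{eq:expansion}, \eqref{eq:T} and \eqref{eq:HK} give
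	\[
		\mathcal E-0.001\,Y\ge\sum\lambda_ny_n^2-2\sum\mu_ny_ny_{n+1},
	\]
	where
	\begin{align*}
		\lambda_n&=\frac{4n(n-1)}{n+1}-1.02-\frac{20n^4}{(n+1)^7}-0.8\cdot\mathbf 1_{n\le3}-1.45^2\kappa_n-\kappa_{n-1}\gamma_{n-1}^2,\\
		\mu_n&=\frac{4.804\,n^2}{(n+1)^2}-0.8\cdot\mathbf 1_{n=2}+1.45\,\kappa_n\gamma_n .
	\end{align*}
	The following table bounds these numbers and defines an auxiliary sequence $\rho_n$:
	\[
		\begin{array}{c|ccccccccc}
			n&2&3&4&5&6&7&8&9&\ge10\\\hline
			\lambda_n\ge&0.7&4.08&6.41&10.4&10.9&15.1&16.6&17.8&21\\
			\mu_n\le&1.336&2.703&3.47&3.74&5.27&5.13&9.5&9.5&9.5\\
			\rho_n=&0.7&1.53&1.63&3&6&10&13&10&10
		\end{array}
	\]
	Its entries satisfy $\lambda_2\ge\rho_2$ and $\lambda_{n+1}\ge\rho_{n+1}+\mu_n^2/\rho_n$ for all $n\ge2$. Summing the inequalities
	\[
		2\mu_ny_ny_{n+1}\le\rho_ny_n^2+\frac{\mu_n^2}{\rho_n}\,y_{n+1}^2
	\]
	shows that the tridiagonal form is non-negative.
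\end{proof}

We now need two classical facts on conformal maps (see \cite[Chapters 1 and 2]{Pommerenke}). For a convex compact set other than a point, let
\[
	f(\zeta)=p_{-1}\zeta+p_0+p_1\zeta^{-1}+p_2\zeta^{-2}+\ldots,\qquad p_{-1}>0,
\]
be the conformal map of $\{|\zeta|>1\}$ onto its complement. First, by Carath\'eodory's kernel theorem, each $p_n$ depends continuously on the set in the Hausdorff metric. Second, $\re(1+\zeta f''/f')>0$. In other words, the curves $f(re^{it})$, $r>1$, are convex and have positive curvature.

\begin{thm}
\label{thm:lower}
	Let $\Omega$ be a convex compact set with $0\in\Int\Omega$. Then
	\[
		V(\Omega)\ge\frac{1+2\pi\Si(2\pi)}{12\pi^2}\,\SQ^2 .
	\]
	Equality holds if and only if $\Omega$ is an ellipse centered at the origin.
\end{thm}

\begin{proof}
	For complex $\varepsilon$ with $|\varepsilon|\le1$ consider the real linear map $g_\varepsilon x=x+\varepsilon\bar x$. The ratio $p_1/p_{-1}$ for the set $g_\varepsilon\Omega$ is a continuous function of $\varepsilon$. If $\varepsilon=e^{2i\phi}$, then $g_\varepsilon\Omega$ is a segment parallel to $e^{i\phi}$. In this case $f=p_{-1}(\zeta+\varepsilon/\zeta)+p_0$, and the ratio equals $\varepsilon$. A continuous map of the closed disc that is the identity on the boundary has a zero inside. For $|\varepsilon|<1$ the map $g_\varepsilon$ is invertible. Since $V/\SQ^2$ is a linear invariant, we may assume that $p_1=0$ and $p_{-1}=1$ for $\Omega$ itself.

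	For $r>1$ the curve $u(t)=f(re^{it})/r$ bounds a smooth set $\Omega_r$ with $0\in\Int\Omega_r$, and $\Omega_r\to\Omega$ as $r\to1$. Apply Propositions~\ref{prop:trial} and~\ref{prop:key} to $\Omega_r$ and let $r\to1$. We get
	\[
		V(\Omega)\ge v_*\SQ^2+\frac{\pi^2}{24000}\sum_{n\ge2}|p_n|^2 .
	\]
	This proves the inequality. Centered ellipses give equality by Example~\ref{ex:known}.

	Conversely, equality forces $p_n=0$ for $n\ge2$, so $\Omega$ is the unit disc with center $p_0$. For $u=e^{it}+p_0$ formula~\eqref{eq:quartic} gives $W(u)=v_*\SQ^2=V(\Omega)$. So $A(x)=z$ a.e.\ on $\mathcal A$ by Proposition~\ref{prop:trial}. As $\omega\to2\pi$ we have
	\[
		x\to p_0,\qquad z\to\frac1{4\pi}-\frac{\langle p_0,e^{it_0}\rangle}{2\pi}.
	\]
	If $p_0\ne0$, the second limit depends on $t_0$. This contradicts the continuity of $A$ at $p_0$, which was established in the proof of Theorem~\ref{thm:formula}. Hence $p_0=0$.
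\end{proof}

\section{The discrete Heisenberg group}

Let $E$ be a finite symmetric generating set of the group of upper unitriangular $3\times3$ integer matrices. Denote by $\Omega_E$ the convex hull of the image of $E$ in the abelianization $\Z^2$. By Pansu's theorem (\cite{Pansu}; see \cite[\S1.2]{DM} for this normalization), the number $N_E(n)$ of elements of word length at most $n$ satisfies $N_E(n)/n^4\to V(\Omega_E)$.

\begin{corollary}
	For every finite symmetric generating set $E$ the growth constant is given by~\eqref{eq:polygon} with $\Omega=\Omega_E$. If $\SQ$ is the area of $\Omega_E$, then
	\[
		v_*\SQ^2<\lim_{n\to\infty}\frac{N_E(n)}{n^4}\le\frac{31}{288}\SQ^2 .
	\]
	Equality on the right holds if and only if $\Omega_E$ is a parallelogram. The constant $v_*$ cannot be increased.
\end{corollary}

\begin{proof}
	Only the last claim is not contained in Corollary~\ref{cor:polygon} and Theorems~\ref{thm:upper} and~\ref{thm:lower}. Let $E$ contain the standard generators and project onto the set of all lattice points in the centered disc of radius $r$. Then $\Omega_E/r$ tends to the unit disc as $r\to\infty$, and $V$ is continuous.
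\end{proof}

\end{document}
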